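# The Cost of Removing an Oracle from an Online Controller in the Branch Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the branch learning model a process is a recursive tree and a controller is an infinite recursive branch. Without oracles, every online learner can be turned into a synthesis procedure. Ott and Stephan showed that this can fail once the learner has an oracle. We prove lower bounds which hold for every nonrecursive oracle $A$: to capture online learning with $A$, synthesis needs an oracle which computes $\emptyset'$, and one which computes $\emptyset''$ if the synthesis procedure must be total.

Both bounds are attained, the second one for almost all $A$. If $A$ is PA-complete or computes a nonrecursive r.e. set, then the oracles needed are exactly $\emptyset''$ and $\emptyset'''$. The nonzero degrees which occur as the exact cost of some oracle form the interval $[\mathbf 0',\mathbf 0'']$ for partial procedures and $[\mathbf 0'',\mathbf 0''']$ for total ones. Finally, partial and total synthesis relative to $A$ coincide iff $A$ is recursive or computes $\emptyset'''$.

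## 1 Introduction

Kummer and Ott [7] model a control problem with a safety condition by a recursive tree, whose infinite recursive branches are the correct controllers. An *online learner* inspects the tree and issues the control actions one by one. A *synthesis procedure* receives a program for the tree and returns a program for a controller. The resulting criteria are *BranchOnl* and *Uni*, or *TUni* if the procedure has to halt on every input. Synthesis captures online learning, because the learner can be built into the controller.

Ott and Stephan [13] measure the distance between two criteria by the oracles which one of them needs to capture the other. They observed that the argument above breaks down for a learner with an oracle $A$. Its actions still form a recursive sequence, but it may consult $A$ forever, whereas a synthesized controller has to run without an oracle. They obtained two lower bounds for the oracles $B$ with $BranchOnl[A]\subseteq Uni[B]$. If $A$ is below the halting problem $K$, then $A\le_T B$ [13, Corollary 4.11]. If $A$ is PA-complete, then $K'\le_T B$ [13, Theorem 4.12].

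How far can these bounds be improved? Can a very weak oracle, for instance one of minimal degree, be removed cheaply? Is PA-completeness the reason for the second bound?

We show that no nonrecursive oracle can be removed cheaply. The table lists the oracles $B$ needed to capture $BranchOnl[A]$. The first row, and the entry $K'$ for PA-complete $A$, are from [7, 13].

| Oracle $A$ of the learner | $Uni[B]$ | $TUni[B]$ |
|---|---|---|
| recursive | $\emptyset$ | $\emptyset$ |
| nonrecursive | at least $K$ | at least $K'$ |
| 1-generic and below $K$ | exactly $K$ | exactly $K'$ |
| almost every $A$ | at least $K$; $A\oplus K$ suffices | exactly $K'$ |
| PA-complete, or above a nonrecursive r.e. set | exactly $K'$ | exactly $K''$ |

For nonrecursive $A\le_T K$ we raise the first bound of [13] from $A$ to $A'$. The second bound extends to all nonrecursive r.e. oracles, but fails for almost every oracle. We also determine all degrees which occur as an exact cost.

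These results have a consequence for the size of controllers. For every nonrecursive $A$ there is a class, online learnable with $A$, for which no $K$-recursive function bounds the least index of a controller in terms of the index of the process.

We also settle when the inclusions $BranchOnl\subseteq Uni\subseteq TUni$ relativize. Each of them holds relative to $A$ only if $A$ is recursive or omniscient for the criterion on its right side. In [13] the second inclusion was refuted for $A=K$ and $A=K'$.

The closest earlier work is [13], together with the construction of Kummer and Stephan [8] used there. The comparison of program sizes in formalisms of different strength goes back to Blum [1]. Brattka [2] studies the problem of finding an index for a given recursive sequence. Our setting differs from his in two ways: the oracle is assumed only to be nonrecursive, and the synthesizer may return *any* branch. A lower bound must therefore exclude all other controllers as well, using a recursive tree which has no access to $A$.

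## 2 Notation and Definitions

Unexplained notation is from [12]. We write $\varphi^A_e$ for the $e$-th partial $A$-recursive function, $W_e$ for the $e$-th r.e. set and $f{\restriction}m$ for $f(0)\dots f(m-1)$. The prefix relation is $\preceq$. Strings are identified with their codes and sets with their characteristic functions. A *majorant* of a partial function $\psi$ is a function which is defined and at least $\psi(x)$ whenever $\psi(x){\downarrow}$. A set $B$ is *PA-complete relative to* $Z$ if $B$ computes a total extension of each partial $Z$-recursive function with values in $\{0,1\}$; for $Z=\emptyset$ we omit $Z$. For oracles, "almost all" refers to the uniform measure $\mu$ on $2^\omega$.

*TREE* is the class of recursive trees $T\subseteq\omega^*$ with an infinite recursive branch.

**Definition 2.1** ([7, 13]). Let $\mathcal C\subseteq TREE$.

1. $\mathcal C\in BranchOnl[A]$ if there is a total oracle machine $M$ such that, for every $T\in\mathcal C$, deleting the pause symbols "?" from $M^A(T{\restriction}0),M^A(T{\restriction}1),\dots$ leaves an infinite recursive branch of $T$.
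2. $\mathcal C\in Uni[B]$ if some partial $B$-recursive function maps every index of a tree in $\mathcal C$ to an index of an infinite branch of that tree.
3. $\mathcal C\in TUni[B]$ if this function can be chosen total.

All three criteria are monotone in the Turing degree of the oracle.

**Fact 2.2** ([7], [13, Sections 4–6]).

1. $BranchOnl\subseteq Uni=TUni$, *and* $TUni[B]\subseteq Uni[B]\subseteq TUni[B']$.
2. $TREE\in Uni[B]\iff K'\le_T B$, *and* $TREE\in TUni[B]\iff K''\le_T B$.
3. $Uni[K]\subseteq TUni[B]\implies K'\le_T B$.

The oracles in (2) are called *omniscient* for the respective criterion. Part (3) combines Corollary 6.5 and Theorem 6.6 of [13].

It is convenient to replace trees by $\Pi^0_2$ classes. Fix a standard numbering
$$P_p=\{f\in\omega^\omega:(\forall m)(\exists k)\,R(p,m,f{\restriction}k)\}$$
of these classes, where $R$ is recursive and is preserved when its last argument is extended. The universal closure of a Boolean combination of $\Sigma^0_1$ conditions defines such a class, and its index can be computed from the number parameters of the conditions. We use this without further mention.

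**Definition 2.3.** A *task* is a pair $(e,p)$, with *function* $\varphi^A_e$ and *class* $P_p$. It is *$A$-solvable* if $\varphi^A_e$ is total, recursive and a member of $P_p$. A *compiler for* $A$ is a partial function $h$ such that $h(e,p){\downarrow}$ and $\varphi_{h(e,p)}\in P_p$ for every $A$-solvable task.

When a task is computed from parameters $x,y,\dots$, we write $h[x,y,\dots]$ for the value of $h$ on it.

Let $T_{e,p}$ be the tree of all prefixes of strings $\langle e,p\rangle\,\sigma_0\dots\sigma_k$ such that the entries $\sigma_0\prec\dots\prec\sigma_k$ are codes of strings and $R(p,m,\sigma_m)$ holds for all $m\le k$. Put
$$\mathcal C_A:=\{T_{e,p}:(e,p)\text{ is $A$-solvable}\}.$$

**Lemma 2.4.** *$\mathcal C_A\in BranchOnl[A]$, and the following are equivalent:*

1. $BranchOnl[A]\subseteq Uni[B]$,
2. $\mathcal C_A\in Uni[B]$,
3. *there is a partial $B$-recursive compiler for $A$.*

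*The same holds for TUni and total compilers.*

*Proof.* The learner waits for the unique node $\langle e,p\rangle$ of length 1 and outputs it. For $m=0,1,\dots$ it then outputs the shortest prefix $\sigma_m$ of $\varphi^A_e$ which is longer than the preceding ones and satisfies $R(p,m,\sigma_m)$. It outputs "?" while computing. If the task is solvable, this branch is infinite and recursive. Hence $\mathcal C_A\in BranchOnl[A]$, and (1) implies (2).

$(2)\Rightarrow(3)$: An index of $T_{e,p}$ is computable from $(e,p)$. An index of a branch $\langle e,p\rangle\sigma_0\sigma_1\dots$ is turned, by a total recursive function, into an index of $\bigcup_m\sigma_m\in P_p$.

$(3)\Rightarrow(1)$: Let $M^A$ learn $\mathcal C$ online. Given $i$, form the task whose function lists the proper outputs of $M^A$ on the data $\varphi_i$, and whose class is $\{f:(\forall m)[\varphi_i(f{\restriction}m){\downarrow}=1]\}$. It is solvable if $\varphi_i\in\mathcal C$. Apply the compiler to it.

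Both translations preserve totality. $\square$

Our lower bounds use three partial functions $r_n$ with domains $D_n$:
$$\begin{aligned}
D_0&:=K, & r_0(y)&:=\min\{s:y\in K_s\},\\
D_1&:=\{y:W_y\text{ finite}\}, & r_1(y)&:=\#W_y,\\
D_2&:=\{y:W_y\text{ cofinite}\}, & r_2(y)&:=\min\{k:(\forall x\ge k)[x\in W_y]\}.
\end{aligned}$$
Here $D_n\equiv_T\emptyset^{(n+1)}$, and the graph of $r_n$ is recursive in $\emptyset^{(n)}$. The next lemma is a numerical form of the argument behind Theorems 4.8 and 4.9 of [13].

**Lemma 2.5.** *Let $n\le2$, $\emptyset^{(n)}\le_T B$ and $\emptyset^{(n+1)}\not\le_T B$. If $g$ is partial $B$-recursive and defined for all $y\notin D_n$, then $g(y){\downarrow}<r_n(y)$ for some $y\in D_n$. Such a $y$, together with $r_n(y)$, is found by a $B$-recursive search, uniformly in an index of $g$.*

*Proof.* Suppose there is no such $y$. Then $y\notin D_n$ iff $g(y){\downarrow}$ and no $k\le g(y)$ satisfies $r_n(y)=k$. So $D_n$ and its complement are r.e. in $B$, a contradiction. The search is possible because the required property of $y$ is r.e. in $B$. $\square$

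The following selection principle also appears in the proof of [13, Theorem 4.10].

**Lemma 2.6.** *Let $Q$ be a $\Pi^0_2$ relation and let $B$ be PA-complete relative to $K$, for example $B=K'$. There is a total $B$-recursive function $\mathrm{sel}$ such that $Q(i,\mathrm{sel}(i,m))$ holds whenever $Q(i,j)$ holds for some $j\le m$.*

*Proof.* Enumerate the complement of $Q$ relative to $K$. For $k\le m$ let $\chi(i,k,m)=0$ once all pairs $(i,j)$ with $k<j\le m$ have appeared, unless $(i,k)$ appears strictly earlier, in which case $\chi(i,k,m)=1$. Let $\mathrm{sel}(i,m)$ be the least $k\le m$ at which a fixed total $B$-recursive extension of $\chi$ is 0. The value $k=m$ qualifies.

Suppose that $[k,m]$ contains a witness for $Q(i,\cdot)$. If $k$ is the only one, then $\chi(i,k,m)=0$. If $k$ is not a witness, then $\chi(i,k,m)=1$. So the search cannot pass the last witness, and it stops at a witness. $\square$

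## 3 Lower Bounds for All Nonrecursive Oracles

We first collect what a compiler reveals about $A$.

**Lemma 3.1.** *Let $h$ be a partial $B$-recursive compiler for $A$.*

1. *If $K\not\le_T B$, then $A\le_T B$.*
2. *If $K\le_T B$ and $K'\not\le_T B$, then every partial $A$-recursive function has a total $B$-recursive majorant.*
3. *If $h$ is total, $K'\le_T B$ and $K''\not\le_T B$, then every total $A$-recursive function has a total $B$-recursive majorant.*

*Proof.* (1) For $b\in\{0,1\}$ take the task with constant function $A(x)$ and class
$$\{f:(y\notin K\wedge f(0)=b)\vee(y\in K\wedge f(0)=1-b)\}.$$
The set $S_{x,b}:=\{y:\varphi_{h[x,b,y]}(0){\downarrow}=b\}$ is uniformly r.e. in $B$. If $A(x)\ne b$, it is disjoint from $K$. If $A(x)=b$, it contains $\overline K$, and it meets $K$ because $\overline K$ is not r.e. in $B$. Thus $A(x)=b$ iff $S_{x,b}\cap K\neq\emptyset$, and $A\le_T B$.

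(2) Let $\psi$ be partial $A$-recursive. Put $f_x(s):=1$ if $\psi(x)$ converges within $s$ steps to a value at most $s$, and $f_x(s):=0$ otherwise. Each $f_x$ is eventually constant, hence recursive. Take the task with function $f_x$ and class
$$\{f: y\in D_1\implies[f\ne0^\omega\wedge(\forall s<r_1(y))\,f(s)=0]\}.$$
It is solvable for $y\notin D_1$. If $j=h[x,y]$ is defined, use $K$ to decide whether $\varphi_j$ takes a nonzero value. Let $g(y)$ be an argument where it does, and 0 if there is none.

By Lemma 2.5 we find $y\in D_1$ with $g(y)<r_1(y)$. Then $\varphi_{h[x,y]}$ is not in the class, so the task is not solvable and $f_x$ is not in the class either. Hence $\psi(x){\uparrow}$ or $\psi(x)<r_1(y)$.

(3) Let $\psi\le_T A$ be total. Take the task with constant function $\psi(x)$ and class $\{f:(\forall z\ge f(0))[z\in W_y]\}$. Let $g(y):=\varphi_{h[x,y]}(0)$ if this is defined, and $g(y):=0$ otherwise. Then $g$ is total and $B$-recursive. Find $y\in D_2$ with $g(y)<r_2(y)$. Again the task is not solvable, so $\psi(x)<r_2(y)$. $\square$

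The main theorem rests on the following idea. A learner can transmit bits of $A$ for as long as some small program imitates its behaviour. It stops eventually, since $A$ is not recursive. A small *synthesized* program which obeys the same rule imitates itself, so it has to transmit forever and must at some point send a wrong bit. We force this error to occur so late that its position decides $D_n$.

**Theorem 3.2.** *Let $A$ be nonrecursive.*

1. $BranchOnl[A]\subseteq Uni[B]\implies K\le_T B$.
2. $BranchOnl[A]\subseteq TUni[B]\implies K'\le_T B$.

*Proof.* Suppose that one of the statements fails. Then there are $n\in\{0,1\}$ and a partial $B$-recursive compiler $h$ for $A$ such that
$$\emptyset^{(n)}\le_T B,\qquad \emptyset^{(n+1)}\not\le_T B,\qquad h\text{ is total if }n=1.$$
Write $D,r$ for $D_n,r_n$. For $n=0$ let $r(y,s):=r(y)$ if $y\in K_s$, and $r(y,s):=0$ otherwise. For $n=1$ let $r(y,s):=\#W_{y,s}$. In both cases $r(y,s)$ is recursive and nondecreasing in $s$, and it converges to $r(y)$ for $y\in D$. It is bounded in $s$ whenever $y\in D$ or $n=0$.

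The *message* $\mathrm{msg}(\alpha)$ of a finite or infinite sequence $\alpha$ is obtained by deleting all zeros and subtracting 1 from the other entries. The message of $\varphi_j$ is that of its longest defined initial segment. The relation $\sigma\preceq\mathrm{msg}(\varphi_j)$ is r.e.

Let $\delta(j)$ be the first position at which $\mathrm{msg}(\varphi_j)$ has an entry different from the corresponding bit of $A$. This function is partial $A$-recursive. By Lemma 3.1(1) or (2), it has a partial $B$-recursive majorant $\Delta$.

**Step 1: Bounding descriptions of prefixes of $A$.** Call $i$ *good for* $x\in D$ if $A{\restriction}r(x)\preceq\mathrm{msg}(\varphi_i)$. We construct a total $c\le_T B$ such that every $x\in D$ has a good $i\le c(x)$.

Define $f_x$, uniformly relative to $A$, by
$$f_x(s):=\begin{cases}1+A(\ell)&\text{if }\ell:=|\mathrm{msg}(f_x{\restriction}s)|<r(x,s),\\0&\text{otherwise.}\end{cases}$$
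If $x\in D$ or $n=0$, then $f_x$ is eventually zero and hence recursive. If $x\in D$, its message is $A{\restriction}r(x)$. Consider the task with function $f_x$ whose class consists of the $f$ satisfying:

> If $x,y\in D$, then $\mathrm{msg}(f)$ has a prefix $\sigma$ of length $r(x)$, and $\sigma\not\preceq\mathrm{msg}(\varphi_i)$ for all $i<r(y)$.

For $y\notin D$ the value $h[x,y]$ is defined: if $n=0$ the task is solvable, and if $n=1$ the compiler is total. By Lemma 2.5 we find $y\in D$ with $j:=h[x,y]<r(y)$. Put $c(x):=r(y)$.

Let $x\in D$. Then $\varphi_j$ is not in the class, as the choice $i=j$ shows. So the task is not solvable, and $f_x$ is not in the class. This means that some $i<c(x)$ is good for $x$.

**Step 2: Forcing small programs to transmit forever.** Define $u_y$, uniformly relative to $A$, by recursion on $s$. Let $a(y,s)$ be the largest $m\le s$ such that $\varphi_{j,s}{\restriction}m$ is defined and equal to $u_y{\restriction}m$ for some $j<r(y,s)$. Let $a(y,s):=0$ if $r(y,s)=0$. Put
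$$u_y(s):=\begin{cases}1+A(\ell)&\text{if }\ell:=|\mathrm{msg}(u_y{\restriction}s)|<a(y,s),\\0&\text{otherwise.}\end{cases}$$
Since $a(y,s)$ is nondecreasing in $s$, the message of $u_y$ is the initial segment of $A$ of length $\sup_s a(y,s)$.

Suppose that $y\in D$ or $n=0$, so that only finitely many $j$ are considered. If the supremum were infinite, then $u_y=\varphi_j$ for one of them, and $A=\mathrm{msg}(u_y)$ would be recursive. Hence $u_y$ is eventually zero.

Consider the task with parameters $x,i,y$, with function $u_y$, and with the class of all $f$ satisfying:

> (a) If $y\in D$, then for all $j<r(y)$ and all $m$: $\ f{\restriction}m=\varphi_j{\restriction}m\implies|\mathrm{msg}(f)|\ge m$.
>
> (b) If $x\in D$ and $\mathrm{msg}(\varphi_i)$ has a prefix $\sigma$ of length $r(x)$, then $\mathrm{msg}(f)$ is $\preceq$-comparable with $\sigma$.

By construction $u_y$ satisfies (a). It satisfies (b) if $x\notin D$ or $i$ is good for $x$. So the task is solvable whenever
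$$(y\in D\text{ or }n=0)\quad\text{and}\quad(x\notin D\text{ or }i\text{ is good for }x).\tag{$*$}$$

**Step 3: Locating the error.** Define a partial $B$-recursive function $g$:

> On input $x$, search for each $i\le c(x)$ a number $y_i\in D$ such that $j_i:=h[x,i,y_i]$ is defined and $j_i<r(y_i)$. Output $\max_{i\le c(x)}\Delta(j_i)$.

Suppose that the search for $i$ succeeds, and that $x\notin D$ or $i$ is good for $x$. By $(*)$, the function $\varphi_{j_i}$ is total and satisfies (a) and (b). Condition (a) with $j=j_i$ shows that its message is infinite. This message is recursive and therefore differs from $A$. So $\delta(j_i)$ and $\Delta(j_i)$ are defined.

If $x\notin D$, then $h[x,i,y]$ is defined for all $i$ and $y$, by $(*)$ if $n=0$ and by totality if $n=1$. By Lemma 2.5 all searches succeed. Hence $g(x){\downarrow}$.

If $x\in D$ and $g(x){\downarrow}$, choose a good $i\le c(x)$. By (b), the infinite message of $\varphi_{j_i}$ begins with $A{\restriction}r(x)$. Hence $g(x)\ge\delta(j_i)\ge r(x)$.

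These two properties of $g$ contradict Lemma 2.5. $\square$

**Corollary 3.3.** *Let $A$ be nonrecursive and $BranchOnl[A]\subseteq Uni[B]$. Then $K'\le_T B$ or $A'\le_T A\oplus B$. If moreover $A\le_T K$, then $A'\le_T B$.*

*Proof.* We have $K\le_T B$. If $K'\not\le_T B$, then by Lemma 3.1(2) the oracle $B$ majorizes the running time of $\varphi^A_x(x)$, so $A'\le_T A\oplus B$. For $A\le_T K$ we have $A'\le_T K'$ and $A\oplus B\equiv_T B$. $\square$

Taking $B=A$ and using Fact 2.2, we obtain:

**Corollary 3.4.** *$BranchOnl[A]\subseteq Uni[A]\iff A$ is recursive or $K'\le_T A$.*

The next corollary shows that small controllers need not even exist.

**Corollary 3.5.** *Let $A$ be nonrecursive. Let $b$ be a total function such that every tree $\varphi_i\in\mathcal C_A$ has an infinite branch with an index at most $b(i)$. Then $K'\le_T b\oplus K$. In particular, $b$ is not $K$-recursive.*

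*Proof.* By the relativized cone avoidance theorem [6], if $C\not\le_T Z$ then some set which is PA-complete relative to $Z$ does not compute $C$. So if $K'\not\le_T b\oplus K$, there is $B\not\ge_T K'$ which is PA-complete relative to $b\oplus K$, and in particular computes $b$. The relation "$\varphi_j$ is an infinite branch of $\varphi_i$" is $\Pi^0_2$. By Lemma 2.6, $\mathcal C_A\in TUni[B]$ via $i\mapsto\mathrm{sel}(i,b(i))$. This contradicts Lemma 2.4 and Theorem 3.2(2). $\square$

## 4 Generic and Random Oracles

We now show that neither bound of Theorem 3.2 can be raised. A set is *$n$-generic* if, for every $\Sigma^0_n$ set $S$ of binary strings, it has a prefix which lies in $S$ or has no extension in $S$. Such a set $A$ is nonrecursive and satisfies $A^{(n)}\equiv_T A\oplus\emptyset^{(n)}$, and there are 1-generic sets below $K$ [5]. The first upper bound is the usual splitting argument.

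**Theorem 4.1.** *If $A$ is 1-generic, then $BranchOnl[A]\subseteq Uni[A\oplus K]$.*

*Proof.* Let $f=\varphi^A_e$ be total and recursive. The r.e. set $\{\tau:(\exists x)[\varphi^\tau_e(x){\downarrow}\ne f(x)]\}$ contains no prefix of $A$, so it contains no extension of some $\sigma\preceq A$. In particular, no two extensions of $\sigma$ give different values at the same argument.

This last property is $\Pi^0_1$ in $(e,\sigma)$, so $A\oplus K$ finds a prefix $\sigma$ of $A$ which has it. Then $f$ is computed by the program which, on input $x$, returns the first value $\varphi^\tau_e(x)$ found with $\tau\succeq\sigma$. This gives a compiler for $A$. $\square$

For random oracles we use two classical facts (see [4]): for almost all $A$ we have $A'\equiv_T A\oplus K$ and $K'\not\le_T A\oplus K$. The proof makes the voting argument of de Leeuw, Moore, Shannon and Shapiro [3] uniform in $A'$. The difficulty is that much of the measure may be lost on oracles for which the computation diverges. The last step relativizes a domination argument of Kurtz [9].

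**Theorem 4.2.** *For almost all $A$, both $BranchOnl[A]\subseteq Uni[A\oplus K]$ and $BranchOnl[A]\subseteq TUni[K']$.*

*Proof.* For $\rho\in\omega^*$ let
$$U_e(\rho):=\{X:(\forall x<|\rho|)[\varphi_e^X(x){\downarrow}=\rho(x)]\},\qquad V_e(\rho):=\{X\in U_e(\rho):\varphi^X_e\text{ total}\}.$$
Call $\rho$ *$(e,\varepsilon)$-thin* if $\mu V_e(\rho)<\varepsilon\cdot\mu U_e(\rho)$. The minimal thin strings have pairwise disjoint sets $U_e(\rho)$. Hence the union of the sets $V_e(\rho)$ over all $(e,\varepsilon)$-thin $\rho$ has measure at most $\varepsilon$. Summing over $e$, we see that for almost every $A$ there is a $d$ such that:

(i) If $\varphi^A_e$ is total, then none of its prefixes is $(e,2^{-e-d})$-thin.

After removing countably many null sets we also have:

(ii) If $f=\varphi^A_e$ is total and recursive, then $F:=\{X:\varphi^X_e=f\}$ has positive measure.

Fix such $A$ and $d$. Let $f=\varphi_e^A$ be total and recursive, and put
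$$E_m:=\{X\in U_e(f{\restriction}m):(\exists x)[\varphi^X_e(x){\downarrow}\neq f(x)]\}.$$
These sets decrease and have empty intersection, so $\mu E_m\to0$. On the other hand, $\mu U_e(f{\restriction}m)\ge\mu F>0$. Thus there are $m$ and a rational $q>0$ with
$$\mu E_m\le q\qquad\text{and}\qquad 2^{-e-d}\mu U_e(f{\restriction}m)>2q.$$
The first condition is $\Pi^0_1$ and the second is $\Sigma^0_1$ relative to $A$. So $A'$ finds such a pair from $e$.

By (i), $\mu V_e(f{\restriction}m)>2q$. Since $V_e(f{\restriction}m)\subseteq F\cup E_m$, we get $\mu F>q$. Consider the following program, which contains only the finite data $e$, $f{\restriction}m$ and $q$:

> On input $x$, search for a $v$ with $\mu\{X\in U_e(f{\restriction}m):\varphi^X_e(x){\downarrow}=v\}>q$, and output it.

The value $f(x)$ qualifies because $\mu F>q$, and no other value does because $\mu E_m\le q$. So the program computes $f$. We have obtained a partial $A'$-recursive compiler $h$, which for almost all $A$ is partial recursive in $A\oplus K$.

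For the second inclusion, $K'$ computes from $a$ and $x$ a number $k(a,x)$ with
$$\mu\{X:\varphi_a^{X\oplus K}(x){\downarrow}>k(a,x)\}\le2^{-x},$$
since this condition is $\Pi^0_1$ relative to $K$ and holds for all large values. By the Borel–Cantelli lemma, for almost all $A$ every partial $A\oplus K$-recursive function has a total $K'$-recursive majorant. Take such a majorant of $h$ and apply Lemma 2.6 to the $\Pi^0_2$ relation $\varphi_j\in P_p$. The result is a total $K'$-recursive compiler for $A$. $\square$

Together with Theorem 3.2 and Fact 2.2(1), this gives:

**Corollary 4.3.**

1. *If $A\le_T K$ is 1-generic, then $BranchOnl[A]\subseteq Uni[B]\iff K\le_T B$.*
2. *If $A\le_T K$ is 1-generic, and also for almost all $A$, we have for all $B$: $BranchOnl[A]\subseteq TUni[B]\iff K'\le_T B$.*

A total function $d$ is *diagonally nonrecursive* if $d(z)\neq\varphi_z(z)$ for all $z$. Almost every oracle computes such a function (see [4]). By Theorem 4.2, the hypothesis of [13, Theorem 4.12] therefore cannot be weakened from PA-complete to diagonally nonrecursive degrees.

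## 5 Oracles of Maximal Cost

Theorem 4.12 of [13] does extend in another direction. For r.e. oracles we use permitting, in the manner of Yates' work on index sets [14]. For PA-complete oracles we adapt the functions with one undefined value of Kummer and Stephan [8]. For these oracles only part (2) is new.

**Theorem 5.1.** *Let $A$ be PA-complete, or let $A$ compute a nonrecursive r.e. set. Then:*

1. $BranchOnl[A]\subseteq Uni[B]\iff K'\le_T B$.
2. $BranchOnl[A]\subseteq TUni[B]\iff K''\le_T B$.

*Proof.* $(\Leftarrow)$ follows from Fact 2.2(2).

$(\Rightarrow)$: Let $Q(y,k)$ be a $\Pi^0_2$ relation. We compute from $y$ a task such that:

(a) If $Q(y,k)$ holds for some $k$, then the task is $A$-solvable.

(b) If $\varphi_j$ is in its class, then $Q(y,k)$ holds for some $k\le j$.

The relation $(\exists k\le j)\,Q(y,k)$ is $\Pi^0_2$. So, uniformly in $y$ and $j$, there is a recursive set of *$j$-stages* which contains 0 and is infinite iff this relation holds.

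*Case 1: $W\le_T A$ is r.e. and nonrecursive.* Let $(W^s)_{s\in\omega}$ be a recursive enumeration of $W$. We enumerate a set $E_y$. At stage $s$, consider each $j\le s$ such that $E_y$ has no element $\langle j,\cdot\rangle$ yet. Enumerate $\langle j,x\rangle$ for the least $x\le s$, if there is one, such that
$$[x,s]\text{ contains no $j$-stage},\qquad\varphi_{j,s}(\langle j,x\rangle)=0,\qquad W^{s+1}{\restriction}x\ne W^s{\restriction}x.$$
The pair $\langle j,x\rangle$ cannot enter after $W{\restriction}x$ has settled, so $E_y\le_T A$ uniformly in $y$. The task has the function $E_y$ and the $\Pi^0_2$ class $\{E_y\}$.

Suppose $Q(y,k)$. For $j\ge k$, the pair $\langle j,x\rangle$ can enter only before the first $j$-stage $\ge x$. The indices $j<k$ contribute at most $k$ elements. So $E_y$ is recursive, which proves (a).

Suppose $\varphi_j=E_y$. Then no pair $\langle j,x\rangle$ is enumerated, since $\varphi_j$ would be wrong on it. Hence $\varphi_j(\langle j,x\rangle)=0$ for all $x$. If there were a last $j$-stage, then for every $x$ beyond it we would have $W^s{\restriction}x=W{\restriction}x$ as soon as $s\ge j,x$ and $\varphi_{j,s}(\langle j,x\rangle){\downarrow}$. Then $W$ would be recursive. This proves (b).

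*Case 2: $A$ is PA-complete.* Define a partial recursive $\psi_y$. If $x$ is not a $j$-stage, let $\psi_y(\langle j,x\rangle):=0$. Otherwise search simultaneously for a $j$-stage greater than $x$ and for convergence of $\varphi_j(\langle j,x\rangle)$. If the former is found first, output 0. If the latter is found first, output a value in $\{0,1\}$ different from $\varphi_j(\langle j,x\rangle)$.

Uniformly in $y$, the oracle $A$ computes a total extension of $\psi_y$. This is the function of the task, and the class consists of all total extensions of $\psi_y$.

The value $\psi_y(\langle j,x\rangle)$ can be undefined only if $x$ is the last $j$-stage. So if $Q(y,k)$ holds, then $\psi_y$ is undefined at no more than $k$ places, and all its total extensions are recursive. This proves (a). If $x$ is the last $j$-stage and $\varphi_j$ is total, then $\psi_y(\langle j,x\rangle){\downarrow}\ne\varphi_j(\langle j,x\rangle)$. This proves (b).

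Now let $h$ be a partial $B$-recursive compiler for $A$. By Theorem 3.2, $K\le_T B$. Let $Q(y,k)$ say that $W_y$ is infinite or $\#W_y\le k$. By (a) the function $y\mapsto h[y]$ is total, and by (b) it majorizes $r_1$. Lemma 2.5 gives $K'\le_T B$.

If $h$ is total, let $Q(y,k)$ say that $W_y$ contains all $x\ge k$. Then $y\mapsto h[y]$ is a total majorant of $r_2$. Since $K'\le_T B$, Lemma 2.5 gives $K''\le_T B$. $\square$

**Corollary 5.2.** *$BranchOnl[A]\subseteq TUni[A]\iff A$ is recursive or $K''\le_T A$.*

*Proof.* $(\Leftarrow)$ follows from Fact 2.2. If the inclusion holds for a nonrecursive $A$, then $A$ computes $K$ by Theorem 3.2, so Theorem 5.1(2) applies. $\square$

## 6 The Possible Costs

**Definition 6.1.** A set $C$ is the *exact Uni-cost* of $A$ if, for all $B$,
$$BranchOnl[A]\subseteq Uni[B]\iff C\le_T B.$$
The *exact TUni-cost* is defined in the same way.

We do not claim that every oracle has an exact cost. The next theorem determines which costs occur. It combines Friedberg's jump inversion construction (see [12]) with the computation functions of Miller and Martin [10].

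**Theorem 6.2.**

1. *$C$ is the exact Uni-cost of some oracle iff $C$ is recursive or $K\le_T C\le_T K'$.*
2. *$C$ is the exact TUni-cost of some oracle iff $C$ is recursive or $K'\le_T C\le_T K''$.*

*Proof.* $(\Rightarrow)$ follows from Theorem 3.2 and Fact 2.2.

$(\Leftarrow)$: For recursive $C$ take $A=\emptyset$. Otherwise let $n=1$ in (1) and $n=2$ in (2), and put $Z:=\emptyset^{(n)}$. Thus $Z\le_T C\le_T Z'$. Take a $Z$-recursive approximation $(C_s)$ of $C$ and let
$$w(k):=\min\{s\ge k:C_s{\restriction}k=C{\restriction}k\}.$$
Then $w\le_T C$. Moreover $C\le_T v\oplus Z$ for every majorant $v$ of $w$. Indeed, given $x$, search for $k>x$ such that $C_s(x)$ is constant for $k\le s\le v(k)$. This constant is $C(x)$.

Let $\mathrm{ext}(k,\sigma)$ be an extension of $\sigma$ in the $k$-th $\Sigma^0_n$ set of binary strings if there is one, and $\sigma$ otherwise. This function can be chosen $Z$-recursive. Starting from the empty string $\sigma_0$, put
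$$\sigma_{k+1}:=\mathrm{ext}(k,\sigma_k)\,0^{w(k)}1,\qquad A:=\bigcup_k\sigma_k.$$
Then $A$ is $n$-generic and $A\le_T C$. By Theorem 4.1 and Fact 2.2(1),
$$BranchOnl[A]\subseteq Uni[A\oplus K]\subseteq TUni[A''].$$
For $n=1$ we have $A\oplus K\le_T C$. For $n=2$ we have $A''\equiv_T A\oplus K'\le_T C$. So every $B\ge_T C$ suffices.

Conversely, suppose that $B$ suffices. Then $Z\le_T B$ by Theorem 3.2. If $Z'\le_T B$, we are done. Otherwise Lemma 3.1(2) or (3) gives a total $B$-recursive majorant $N$ of the nondecreasing function
$$\ell\mapsto1+\min\{x\in A:x\ge\ell\}.$$
Define, recursively in $B$,
$$\ell_0:=0,\qquad\ell_{k+1}:=N\bigl(\max\{|\mathrm{ext}(k,\sigma)|:\sigma\in\{0,1\}^*,\ |\sigma|\le\ell_k\}\bigr).$$
By induction $\ell_k\ge|\sigma_k|$. Hence $\ell_{k+1}>w(k)$ for all $k$, and $C\le_T B$. $\square$

We leave open an intrinsic description of the oracles whose exact *Uni*-cost is $K'$.

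## 7 Partial versus Total Synthesis

The equality $Uni=TUni$ is also proved by building a computation into the controller. It too relativizes only for trivial reasons. In the main case of the proof, the synthesizer is made to produce a chain of oracle-free programs, each of which prints one bit of $A$ and the next program.

**Theorem 7.1.** *$Uni[A]=TUni[A]\iff A$ is recursive or $K''\le_T A$.*

*Proof.* $(\Leftarrow)$ follows from Fact 2.2.

$(\Rightarrow)$: The trees $T_{e,p}\in\mathcal C_A$ for which $\varphi^A_e$ is constant form a class in $Uni[A]$. From an index of such a tree one reads off $(e,p)$ and computes the constant with $A$. The branch described in Lemma 2.4 can then be computed without an oracle.

By assumption this class is in $TUni[A]$. Apply this to the tasks with constant function $\varphi^A_a(0)$ and class $\{f:f(0)\notin W_b\}$. Writing $[j]$ for $\varphi_j(0)$, we obtain a total $H\le_T A$ such that, for all $a,b$,
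$$\varphi^A_a(0){\downarrow}\notin W_b\implies[H(a,b)]{\downarrow}\notin W_b.\tag{$**$}$$

*Case 1: $A$ computes a diagonally nonrecursive function $d$.* Compute indices $z_j$ such that $\varphi_{z_j}(z_j)$ is the entry at position $j$ of the string $[j]$, if this exists. Let $q(m)$ be the code of $d(z_0)\dots d(z_{m-1})$. Then $q\le_T A$, and $q(m)\ne[j]$ for all $j<m$.

From $y$ compute indices $a(y)$ and $b(y)$ such that, if $y\in K$,
$$\varphi^A_{a(y)}(0)=q(r_0(y)),\qquad W_{b(y)}=\{[j]:j<r_0(y)\wedge[j]{\downarrow}\}.$$
By $(**)$, the total function $y\mapsto H(a(y),b(y))$ majorizes $r_0$. So $K\le_T A$. Now $Uni[K]\subseteq TUni[A]$, and Fact 2.2(3) gives $K'\le_T A$. Hence $TREE\in Uni[A]=TUni[A]$, and $K''\le_T A$.

*Case 2: $A$ computes no such function.* Define a partial recursive function $t$ by
$$t(z,0):=\varphi_z(z),\qquad t(z,k+1):=\text{the first component of the pair }[t(z,k)].$$
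Choose a total recursive $b$ such that $W_{b(z,k)}=\{[t(z,k)]\}$ if this value is defined, and $W_{b(z,k)}=\emptyset$ otherwise. By the Recursion Theorem there is a total recursive $a$ such that, with $H_{z,k}:=H(a(z,k),b(z,k))$,
$$\varphi^A_{a(z,k)}(0)=\langle H_{z,k+1},A(k)\rangle.$$
All these values are defined, since $H$ is total. By the case assumption there is a $z$ with $\varphi_z(z)=H_{z,0}$.

We show by induction that $t(z,k)=H_{z,k}$ for all $k$. This holds for $k=0$. If it holds for $k$, then the conclusion of $(**)$ is false for $a(z,k)$ and $b(z,k)$. So $\varphi^A_{a(z,k)}(0)\in W_{b(z,k)}$, that is,
$$[t(z,k)]=\langle H_{z,k+1},A(k)\rangle.$$
This completes the induction. It also shows that $A(k)$ is the second component of $[t(z,k)]$ for every $k$. Hence $A$ is recursive. $\square$

Unlike in Theorem 3.2, the halting problem is not always needed here. So the jump in the inclusion $Uni[A]\subseteq TUni[A']$ can sometimes be avoided.

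**Theorem 7.2.** *There are a nonrecursive r.e. set $A$ and a low set $B$ with $Uni[A]\subseteq TUni[B]$.*

*Proof.* There is a nonrecursive low r.e. set $A$ which is *jump traceable* [11]. This means that there are uniformly r.e. sets $V_x$ and a recursive $c$ such that $\#V_x\le c(x)$, and $\varphi^A_x(x)\in V_x$ whenever this value is defined. By the relativized Low Basis Theorem [6] there is a $B$ which is PA-complete relative to $A$ and satisfies $B'\le_T A'\equiv_T K$.

Let $\mathcal C\in Uni[A]$ via $g$. Choose a recursive function $x$ with $\varphi^A_{x(i)}(x(i))=g(i)$ whenever $g(i){\downarrow}$. The position of $g(i)$ in the repetition-free enumeration of $V_{x(i)}$ is a partial $A$-recursive function of $i$, bounded by $c(x(i))$. Extending its binary digits, we obtain a total extension $k\le_T B$.

On input $i$, output the program which waits for the element at position $k(i)$ of $V_{x(i)}$ and then runs that element. This witnesses $\mathcal C\in TUni[B]$. $\square$

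For this oracle $A$ the two comparisons differ sharply. Total synthesis captures $Uni[A]$ with a low oracle, but by Theorem 5.1 it captures $BranchOnl[A]$ only with oracles which compute $K''$.
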